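# The Factor $1-e^{-1/c}$ Is Optimal for Mean-Square Error Sensor Selection with Element-Wise Curvature $c>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $k$ of $n$ scalar sensors to maximize the reduction in the mean-square error (MSE) of one Kalman filter update. If this objective has element-wise curvature at most $c$, greedy selection obtains a fraction $1-e^{-1/c}$ of the optimum, and the randomized greedy algorithm of Hashemi, Ghasemi, Vikalo and Topcu nearly does. We show that the linear Gaussian structure of the problem permits no better constant. For every fixed $c>1$, achieving a larger constant is NP-hard, even when the prior covariance and the measurement matrix are sparse and given explicitly. For every $c\ge1$ and $k\ge2$, we also show that the worst-case ratio of greedy selection on such networks is exactly $1-(1-\frac1{1+(k-1)c})^k$, and that randomized greedy selection has no better worst case. The hardness proof rests on a realization theorem: every nonnegative, nonincreasing, continuously differentiable function on a cube is approximated by the MSE of a network of scalar sensors, with uniform control of all marginal gains.

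## I. Introduction

Limits on power and bandwidth often force a fusion center to estimate a state from a few of the available sensors. The standard ways of choosing them are convex relaxation [2] and greedy selection [3]. For submodular criteria such as the log-determinant, greedy selection is a $(1-1/e)$-approximation [4]. The reduction in MSE is generally not submodular, so its guarantees involve a parameter that measures the violation of diminishing returns [5]–[8].

Hashemi et al. [1] use the maximum element-wise curvature, the largest factor by which the marginal gain of a sensor can grow when other sensors are added. For curvature at most $c$, they show that a randomized greedy algorithm modeled on [9] obtains in expectation at least a fraction $1-e^{-1/c}-\epsilon/c$ of the optimal reduction, where $\epsilon$ controls the sample size. Once the curvature is bounded, their analysis makes no further use of the estimation problem. One might therefore expect a sharper analysis, or an algorithm that inspects the system matrices, to do better.

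Existing lower bounds leave this possibility open. Feige [10] proved that $1-1/e$ is the threshold for maximum coverage. For functions with submodularity ratio $\gamma$, Bian et al. [6] gave tight examples for greedy selection, and Harshaw et al. [11] showed that polynomially many value queries cannot beat $1-e^{-\gamma}$. These are the closest results to ours, but they concern set functions designed for the purpose. The MSE reduction of $n$ scalar sensors is determined by two $n\times n$ matrices, each sensor changes the covariance by a rank-one term, and the algorithm sees the matrices. Moreover, curvature at most $c$ is a stronger promise than submodularity ratio at least $1/c$.

For the estimation problem itself, Ye et al. [12] ruled out constant-factor approximation of the steady-state error, with no promise on curvature. Mussmann [13] determined the greedy ratio for the residual MSE, up to a constant factor, in terms of a leverage score. Jain et al. [14] obtained sharp submodularity ratios for coordinate measurements under diagonal dominance. To our knowledge, no matching lower bound in terms of curvature was known for the MSE.

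In this paper we give such bounds. For every fixed $c>1$, we prove that improving $1-e^{-1/c}$ by any constant is NP-hard. The instances satisfy the deterministic hypotheses of [1, Theorem 1] with constants independent of the network size. For every $c\ge1$, including the submodular case, we determine the exact worst-case ratio of greedy selection at each budget. The difficulty is that curvature constrains the gain of every sensor at every subset, so a reduction that only preserves optimal values is not enough. We resolve this by building networks whose marginal gains all follow the gradient of a prescribed function.

Section II fixes the model. Section III proves the realization theorem. Section IV derives the two lower bounds, and Section V concludes. Three lemmas are proved in the appendices.

We write vectors and matrices in bold, $\|\cdot\|$ for the spectral norm, $\otimes$ for the Kronecker product, and $\mathrm{vec}$ for stacking columns. A matrix is $O(\delta)$ if its spectral norm is. The vector $\mathbf e_j$ is the $j$th unit vector, and $[n]=\{1,\dots,n\}$. Inequalities between vectors, and monotonicity of functions of vectors, are coordinatewise.

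## II. System Model and Problem Formulation

A *network* is a pair $(\mathbf P,\mathbf H)$, where $\mathbf P\succ0$ is $m\times m$ and $\mathbf H$ has rows $\mathbf h_1^\top,\dots,\mathbf h_n^\top$. The state is $\mathbf x\sim\mathcal N(0,\mathbf P)$. Sensor $i$ reports $y_i=\mathbf h_i^\top\mathbf x+v_i$, with independent standard Gaussian noises $v_i$. Given the sensors in $S\subseteq[n]$, the error covariance is $\mathbf F_S^{-1}$, where
$$\mathbf F_S=\mathbf P^{-1}+\sum_{i\in S}\mathbf h_i\mathbf h_i^\top .$$
Set
$$\mathrm{MSE}(S)=\mathrm{Tr}(\mathbf F_S^{-1}),\qquad f(S)=\mathrm{Tr}(\mathbf P)-\mathrm{MSE}(S),$$
and let $f_i(S)=f(S\cup\{i\})-f(S)$. The problem is to maximize $f(S)$ subject to $|S|=k$. We denote an optimal set by $O$.

Replacing $(\mathbf P,\mathbf H)$ by $(a^2\mathbf P,\mathbf H/a)$ multiplies every MSE by $a^2$. After such a scaling, $\mathbf P\succ\mathbf I$. The network is then the first step of the filter in [1], with identity transition and noise covariance matrices and initial covariance $\mathbf P-\mathbf I$.

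**Definition 1** ([1]). The maximum element-wise curvature $\mathcal C_{\max}$ is the maximum of $f_i(T)/f_i(S)$ over $S\subsetneq T\subset[n]$ and $i\notin T$.

The *greedy* algorithm repeatedly adds a sensor of largest marginal gain. The *randomized greedy* algorithm adds the best sensor from a uniform sample of $s$ distinct unselected sensors, or from all of them if fewer remain. In [1], $s=\frac nk\log\frac1\epsilon$. The following known bound [1], [4], [7] is our benchmark.

**Proposition 1.** *Let $c\ge1$, $\mathcal C_{\max}\le c$ and $\lambda=1/(1+(k-1)c)$. After $j$ steps, the greedy set $S$ satisfies*
$$f(S)\ge\big(1-(1-\lambda)^j\big)f(O)\ge\big(1-e^{-j/(ck)}\big)f(O).$$

*Proof.* Adding the elements of $O\setminus S$ to any set $S$ one at a time shows that $f(O)-f(S)\le\lambda^{-1}\max_{i\notin S}f_i(S)$. Each greedy step therefore closes at least a fraction $\lambda\ge1/(ck)$ of the gap. ∎

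## III. Networks with Prescribed Marginal Gains

We divide the sensors into $p$ clusters and let $\boldsymbol\nu(S)$ be the vector that counts the sensors of $S$ in each cluster. Our goal is to make the MSE follow a prescribed function of these counts. We use two auxiliary models. In the first, the readings of a cluster must be taken in a fixed order.

**Definition 2.** An *ordered model* consists of a vector $\mathbf u\sim\mathcal N(0,\boldsymbol\Sigma)$ in $\mathbb R^m$ with $\boldsymbol\Sigma\succ0$, a diagonal matrix $\mathbf W\succeq0$, and readings $r_{j,l}=\mathbf g_{j,l}^\top\mathbf u$ for $j\in[p]$ and $l\in[N_j]$. The matrix $\mathbf G$ with rows $\mathbf g_{j,l}^\top$ has full row rank. The *value* at a count vector $\boldsymbol\nu$ is
$$V(\boldsymbol\nu)=\mathrm{Tr}\big(\mathbf W\,\mathrm{Cov}(\mathbf u\mid r_{j,l}:j\in[p],\ l\le\nu_j)\big).$$
The model is *$K$-bounded* if all $N_j$, and the norms of $\boldsymbol\Sigma$, $\boldsymbol\Sigma^{-1}$, $\mathbf W$, $\mathbf G$ and $(\mathbf G\boldsymbol\Sigma\mathbf G^\top)^{-1}$, are at most $K$.

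Ordinary sensors can enforce the order, because any $\nu$ closely spaced samples of a polynomial reveal approximately its first $\nu$ coefficients. This effect is familiar from the flat limit in kernel interpolation [15]. We need a version that is uniform in the number of clusters.

**Lemma 1.** *For all $K,\eta>0$ there are $\delta,\tau>0$ with the following property. Given a $K$-bounded ordered model, consider the network with state $\mathbf x=(\mathbf W+\tau\mathbf I)^{1/2}\mathbf u$ whose $j$th cluster consists of the sensors*
$$y_{j,i}=\delta^{-N_j}\sum_{l=1}^{N_j}(\delta i)^{l-1}r_{j,l}+v_{j,i},\qquad i\in[N_j].\tag{1}$$
*For every $S$ and every sensor $(j,i)\notin S$, with $\boldsymbol\nu=\boldsymbol\nu(S)$,*
$$|\mathrm{MSE}(S)-V(\boldsymbol\nu)|\le\eta m,\qquad \big|f_{(j,i)}(S)-\big(V(\boldsymbol\nu)-V(\boldsymbol\nu+\mathbf e_j)\big)\big|\le\eta.\tag{2}$$
*The norms of $\mathbf P$, $\mathbf P^{-1}$ and $\mathbf H$ are bounded in terms of $K$ and $\eta$. Moreover, (2) persists if $\mathbf P$ (symmetrically) and $\mathbf H$ are perturbed in norm by at most a positive constant depending only on $K$ and $\eta$.*

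*Proof.* See Appendix I. ∎

In the second model, information arrives continuously and may have any rank.

**Definition 3.** A *continuous model* on $[0,1]^p$ consists of a matrix $\mathbf J_0\succ0$, a diagonal matrix $\mathbf W\succeq0$, and Lipschitz matrix-valued functions $\mathbf B_1,\dots,\mathbf B_p$ on $[0,1]$. Its *value* is
$$U(\mathbf z)=\mathrm{Tr}\big(\mathbf W\mathbf J(\mathbf z)^{-1}\big),\qquad\mathbf J(\mathbf z)=\mathbf J_0+\sum_{j=1}^p\int_0^{z_j}\mathbf B_j(t)\mathbf B_j(t)^\top dt .$$

Taking the direct sum of continuous models adds their values. Differentiation gives
$$-\partial_jU(\mathbf z)=\mathrm{Tr}\big(\mathbf B_j(z_j)^\top\mathbf J(\mathbf z)^{-1}\mathbf W\mathbf J(\mathbf z)^{-1}\mathbf B_j(z_j)\big).\tag{3}$$
By a *loss* we mean a nonnegative, nonincreasing, continuously differentiable function on a cube $[0,1]^p$ with $p\ge1$.

**Lemma 2.** *For every loss $L$ and every $\eta>0$, some continuous model satisfies $|U-L|\le\eta$ and $|\partial_jU-\partial_jL|\le\eta$ for all $j$, everywhere on the cube.*

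*Proof.* See Appendix II. ∎

It remains to replace information of high rank by scalar readings. Matching it on average is easy, but to control curvature, each individual reading must have the correct gain. We achieve this by taking several copies of the state and mixing them with orthogonal matrices. The use of rapid oscillation to prescribe first derivatives is in the spirit of Nash's construction [17].

Call a network *$K$-tame* if $\mathbf P$ and $\mathbf H$ are rational, have at most $K$ nonzero entries in each row and column, and satisfy $\|\mathbf P\|,\|\mathbf P^{-1}\|,\|\mathbf H\|\le K$.

**Theorem 1.** *Fix an integer $d$, a finite family $\mathcal L$ of losses with at most $d$ variables each, and $\eta>0$. For every sufficiently large $N$ there are a constant $K$ and a polynomial-time algorithm with the following property.*

*The input is a function $L$ on $[0,1]^p$, given as a sum of members of $\mathcal L$ applied to tuples of distinct variables, with each variable occurring in at most $d$ terms. The output is a $K$-tame network with $p$ clusters of $N$ sensors. For every $S$ and every sensor $i\notin S$ in cluster $j$, with $\mathbf z(S)=\boldsymbol\nu(S)/N$,*
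$$|\mathrm{MSE}(S)-L(\mathbf z(S))|\le\eta p,\qquad|Nf_i(S)+\partial_jL(\mathbf z(S))|\le\eta.\tag{4}$$

*Proof.* Implied constants depend only on $d$, $\mathcal L$ and $\eta$. In particular, they do not depend on $p$ or $N$.

*Step 1: a continuous model.* Apply Lemma 2 to each member of $\mathcal L$ with accuracy $\eta/(3d)$. Take the direct sum over the terms of $L$, of which there are at most $dp$. The resulting model has dimension $O(p)$ and satisfies
$$|U-L|\le\eta p/3,\qquad|\partial_jU-\partial_jL|\le\eta/3.\tag{5}$$
The norms of $\mathbf J_0$, $\mathbf J_0^{-1}$, $\mathbf W$ and $\mathbf B_j(t)$ are $O(1)$, as are the Lipschitz constants of the $\mathbf B_j$. Each $\mathbf B_j$ is supported on $O(1)$ rows, and each row is used by at most $d$ of the $\mathbf B_j$. After padding with zeros, all $\mathbf B_j$ have the same constant number $R$ of columns.

*Step 2: scalar readings.* Let $\mathbf Q_1,\mathbf Q_2,\dots$ run periodically through the $2^RR!$ signed permutation matrices of order $R$. Define
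$$\mathbf a_{j,l}=\sqrt{R/N}\;\mathrm{vec}\big(\mathbf B_j(\tfrac{l-1}N)\,\mathbf Q_l\big),\qquad l\in[N].$$
Let $\mathbf u=(\mathbf u_0,\boldsymbol\xi)$, where $\mathbf u_0\sim\mathcal N(0,\mathbf I_R\otimes\mathbf J_0^{-1})$ and $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_{pN})$ are independent. Take the readings $r_{j,l}=\mathbf a_{j,l}^\top\mathbf u_0+\xi_{j,l}$. Put weight $\hat{\mathbf W}=\frac1R\mathbf I_R\otimes\mathbf W$ on $\mathbf u_0$ and weight zero on $\boldsymbol\xi$. This ordered model has value
$$V(\boldsymbol\nu)=\mathrm{Tr}\big(\hat{\mathbf W}\hat{\mathbf J}^{-1}\big),\qquad\hat{\mathbf J}=\mathbf I_R\otimes\mathbf J_0+\sum_j\sum_{l\le\nu_j}\mathbf a_{j,l}\mathbf a_{j,l}^\top .$$

The columns $\mathbf q_1,\dots,\mathbf q_R$ of a uniformly random signed permutation matrix $\mathbf Q$ satisfy $\mathbb E[\mathbf q_a\mathbf q_a^\top]=\mathbf I_R/R$ and $\mathbb E[\mathbf q_a\mathbf q_b^\top]=0$ for $a\ne b$. Hence, for any $\mathbf B$ with $R$ columns,
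$$R\,\mathbb E\big[\mathrm{vec}(\mathbf B\mathbf Q)\mathrm{vec}(\mathbf B\mathbf Q)^\top\big]=\mathbf I_R\otimes\mathbf B\mathbf B^\top .$$
It follows that
$$\sum_{l\le\nu_j}\mathbf a_{j,l}\mathbf a_{j,l}^\top=\mathbf I_R\otimes\int_0^{\nu_j/N}\mathbf B_j\mathbf B_j^\top dt+\mathbf E_j,\qquad\mathbf E_j=O(1/N).$$
Indeed, freezing $\mathbf B_j$ during a complete period causes an error $O(N^{-2})$, there are at most $N$ complete periods, and an incomplete period contributes $O(1/N)$.

The symmetric matrix $\mathbf E_j$ is supported on the coordinates used by cluster $j$. If $\boldsymbol\Pi_j$ projects onto these coordinates, then $\pm\mathbf E_j\preceq\|\mathbf E_j\|\boldsymbol\Pi_j$ and $\sum_j\boldsymbol\Pi_j\preceq d\,\mathbf I$. Thus $\sum_j\mathbf E_j=O(1/N)$.

Write $\mathbf z=\boldsymbol\nu/N$ and $\mathbf J=\mathbf J(\mathbf z)$. Both $\hat{\mathbf J}$ and $\mathbf I_R\otimes\mathbf J$ dominate $\mathbf I_R\otimes\mathbf J_0$, so
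$$\hat{\mathbf J}^{-1}=\mathbf I_R\otimes\mathbf J^{-1}+O(1/N),\qquad V(\boldsymbol\nu)=U(\mathbf z)+O(p/N).\tag{6}$$

*Step 3: individual gains.* Suppose $\nu_j<N$, and let $\mathbf a=\mathbf a_{j,\nu_j+1}$, $\mathbf Q=\mathbf Q_{\nu_j+1}$ and $\mathbf B=\mathbf B_j(z_j)$. Since $\|\mathbf a\|^2=O(1/N)$, the Sherman–Morrison formula and (6) give
$$\begin{aligned}V(\boldsymbol\nu)-V(\boldsymbol\nu+\mathbf e_j)&=\frac{\mathbf a^\top\hat{\mathbf J}^{-1}\hat{\mathbf W}\hat{\mathbf J}^{-1}\mathbf a}{1+\mathbf a^\top\hat{\mathbf J}^{-1}\mathbf a}\\&=\tfrac1N\mathrm{Tr}\big(\mathbf Q^\top\mathbf B^\top\mathbf J^{-1}\mathbf W\mathbf J^{-1}\mathbf B\mathbf Q\big)+O(N^{-2})\\&=-\tfrac1N\partial_jU(\mathbf z)+O(N^{-2}).\end{aligned}\tag{7}$$
The last equality uses (3) and the orthogonality of $\mathbf Q$. The leading term is thus the same at every position in the period.

*Step 4: the network.* Fix $N$ so large that the error in $V$ in (6) is at most $\eta p/3$ and the error in (7) is at most $\eta/(3N)$. The covariance of the readings dominates $\mathbf I$. The bounded overlap of the supports also gives $\sum_{j,l}\mathbf a_{j,l}\mathbf a_{j,l}^\top=O(1)$. Hence there is $K_0\ge N$, independent of $p$, such that the ordered model is $K_0$-bounded and has dimension at most $K_0p$. Apply Lemma 1 with accuracy $\eta/(3K_0)$. Together with (5)–(7), this gives (4).

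The matrix $\mathbf P$ is block diagonal, with blocks from a fixed finite list. The nonzero entries in the rows of $\mathbf H$ for cluster $j$ depend only on the types of the terms containing $z_j$ and on the position of $z_j$ in each. Both matrices have boundedly many nonzero entries per row and column. They can therefore be assembled in polynomial time from a finite table. Rounding that table to rationals perturbs them by an arbitrarily small amount in norm, uniformly in $p$, as Lemma 1 permits. ∎

## IV. Limits of Sensor Selection with Bounded Curvature

### A. A Lower Bound for All Polynomial-Time Algorithms

We reduce from Label Cover. An instance is a bipartite graph with sides $A$ and $B$, together with a map $\pi_{ab}:[q_A]\to[q_B]$ on each edge. A labeling assigns labels in $[q_A]$ to $A$ and labels in $[q_B]$ to $B$. It satisfies the edge $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. We use the following standard consequence of the PCP and parallel repetition theorems.

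**Lemma 3** ([18], [19]; see [10] for regularity). *For every $\gamma>0$ there are constants $q_A,q_B,d_A,d_B$ for which the following problem is NP-hard. Given an instance in which all vertices of $A$ have degree $d_A$ and all vertices of $B$ have degree $d_B$, distinguish the case that some labeling satisfies every edge from the case that no labeling satisfies more than a fraction $\gamma$ of the edges.*

**Theorem 2.** *For every $c>1$ and $\eta\in(0,1)$ there is a constant $K$ such that, given $k$ and a $K$-tame network with $\mathcal C_{\max}\le c$, it is NP-hard to distinguish the following cases.*

- *Yes: some set $S$ of $k$ sensors has $\mathrm{MSE}(S)\le\eta\,\mathrm{Tr}(\mathbf P)$.*
- *No: every set $S$, of any size, has $\mathrm{MSE}(S)\ge\big(e^{-|S|/(ck)}-\eta\big)\mathrm{Tr}(\mathbf P)$.*

*Proof.* We modify Feige's coverage reduction [10] so that a label earns only a fraction $1/c$ of its usual reward until other labels agree with it. Set
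$$\kappa=\eta/7,\qquad M=c\ln(1/\kappa),\qquad\Theta=2M^2/\kappa^2,\qquad\gamma=\kappa^2/(2\Theta^2),$$
and take an instance from Lemma 3.

*Construction.* Let $w$ be the piecewise linear function with values $1/c,1,1,0$ at the points $0,\kappa,1-\kappa,1$. Let $\psi(t)=1-\int_0^tw$. Then $\psi$ is a loss with values in $(0,1]$, and
$$\psi(1)\le\kappa,\qquad w(t')\le c\,w(t)\ \text{ for }t\le t',\qquad\psi(t)\ge e^{-t/c}-t^2/\kappa.\tag{8}$$
The first claim holds because $\psi(1)=\kappa(1-\frac1{2c})$. For the second, $w\le1$ everywhere, $w\ge1/c$ on $[0,1-\kappa]$, and $w$ decreases afterwards. For the third, integrate $w(t)\le1/c+t/\kappa$ and use $1-t/c\ge e^{-t/c}-t^2/2$.

Introduce a variable $z_{a\sigma}$ for each $a\in A$ and $\sigma\in[q_A]$, so that $p=q_A|A|$. Write $\mathbb E_b$ for the average over $B$, and $\mathbb E_{a\sim b}$ for the average over the neighbors of $b$. Define
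$$t_{b\ell}(\mathbf z)=\mathbb E_{a\sim b}\Big[1-\prod_{\sigma:\,\pi_{ab}(\sigma)=\ell}(1-z_{a\sigma})\Big],\qquad\Psi(\mathbf z)=\mathbb E_b\prod_{\ell\in[q_B]}\psi(t_{b\ell}(\mathbf z)).$$
With $\mu=\kappa/q_A$, let
$$L(\mathbf z)=|A|\,\Psi(\mathbf z)+\mu\sum_{a,\sigma}(1-z_{a\sigma}).$$

The ratio $|A|/|B|=d_B/d_A$ is constant. Hence the terms of $L$ come from a fixed finite family of losses, and each variable occurs in at most $d_A+1$ of them. Apply Theorem 1 with accuracy $\eta'=\mu(c-1)/(c+1)$, and set $k=N|A|$. Since $\eta'p\le\mu p=\kappa|A|$ and $\Psi(0)=1$,
$$\Big|\frac{\mathrm{MSE}(S)}{|A|}-\Psi(\mathbf z(S))\Big|\le2\kappa,\qquad\Big|\frac{\mathrm{Tr}(\mathbf P)}{|A|}-1\Big|\le2\kappa.\tag{9}$$

*Curvature.* Fix a cluster $j=(a,\sigma)$ and let $g=-|A|\,\partial_j\Psi$. This is a nonnegative combination of functions
$$w(t_{b\ell})\cdot\partial_jt_{b\ell}\cdot\prod_{\ell'\ne\ell}\psi(t_{b\ell'}).$$
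The last two factors are nonnegative and nonincreasing in $\mathbf z$, while $t_{b\ell}$ is nondecreasing. By (8), $g(\mathbf z')\le c\,g(\mathbf z)$ whenever $\mathbf z\le\mathbf z'$. Our choice of $\eta'$ gives $\mu+\eta'=c(\mu-\eta')$. So, for $S\subset T$ and $i\notin T$ in cluster $j$, (4) yields
$$Nf_i(T)\le g(\mathbf z(T))+\mu+\eta'\le c\big(g(\mathbf z(S))+\mu-\eta'\big)\le cNf_i(S).$$
All gains are positive because $\mu>\eta'$. Thus $\mathcal C_{\max}\le c$.

*Yes case.* Given a labeling that satisfies every edge, select the whole cluster $(a,\sigma)$ whenever $\sigma$ is the label of $a$. This uses $k$ sensors. Each $b$ has $t_{b\ell}=1$ at its own label, so $\Psi\le\kappa$. By (9),
$$\mathrm{MSE}(S)/\mathrm{Tr}(\mathbf P)\le3\kappa/(1-2\kappa)\le\eta .$$

*No case.* Fix $S$, and let $\mathbf z=\mathbf z(S)$ and $\beta=|S|/k$. We claim that
$$\Psi(\mathbf z)\ge e^{-\beta/c}-3\kappa.\tag{10}$$
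This is trivial for $\beta>M$, so assume $\beta\le M$. Put $X_a=\sum_\sigma z_{a\sigma}$ and $T_b=\sum_\ell t_{b\ell}$. The average of $X_a$ is $\beta$, and $T_b\le\mathbb E_{a\sim b}X_a$. By regularity, $\mathbb E_bT_b\le\beta$.

Call $a$ *heavy* if $X_a>\Theta$, and *light* otherwise. Let $\theta_b$ be the fraction of neighbors of $b$ that are heavy. Markov's inequality gives $\mathbb E_b\theta_b\le M/\Theta$. Split $t_{b\ell}=t'_{b\ell}+t''_{b\ell}$ into the contributions of light and heavy neighbors. Since $t''_{b\ell}\le\theta_b$,
$$\sum_\ell t_{b\ell}^2\le2\sum_\ell(t'_{b\ell})^2+2\theta_bT_b.\tag{11}$$

Label the vertices independently at random. Give each light $a$ the label $\sigma$ with probability at least $z_{a\sigma}/\Theta$, and each $b$ the label $\ell$ with probability at least $t'_{b\ell}/\Theta$. This is possible because $X_a\le\Theta$ for light $a$, and hence $\sum_\ell t'_{b\ell}\le\Theta$. Label the heavy vertices arbitrarily. The label of a random neighbor of $b$ then projects to $\ell$ with probability at least $t'_{b\ell}/\Theta$. The expected fraction of satisfied edges is at most $\gamma$, so
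$$\mathbb E_b\sum_\ell(t'_{b\ell})^2\le\gamma\Theta^2.\tag{12}$$

All the numbers $\psi(t_{b\ell})$ and $e^{-t_{b\ell}/c}$ lie in $[0,1]$. Replacing one factor at a time and using (8),
$$\prod_\ell\psi(t_{b\ell})\ge e^{-T_b/c}-\frac1\kappa\sum_\ell t_{b\ell}^2 .$$
When $T_b\le M$, combine this with (11). When $T_b>M$, use instead $\prod_\ell\psi(t_{b\ell})\ge0\ge e^{-T_b/c}-\kappa$. Averaging over $b$ and applying Jensen's inequality and (12) gives
$$\Psi(\mathbf z)\ge e^{-\beta/c}-\kappa-\frac2\kappa\Big(\gamma\Theta^2+\frac{M^2}\Theta\Big)=e^{-\beta/c}-3\kappa .$$
This proves (10). Finally, (9) gives
$$\frac{\mathrm{MSE}(S)}{\mathrm{Tr}(\mathbf P)}\ge\frac{\max\{0,\,e^{-\beta/c}-5\kappa\}}{1+2\kappa}\ge e^{-\beta/c}-7\kappa,$$
and $7\kappa=\eta$. ∎

Since the No case covers sets of every size, the second bound of Proposition 1 remains optimal when the algorithm may exceed its budget.

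**Corollary 2.1.** *Fix $c>1$, an integer $\beta\ge1$, and $\alpha>1-e^{-\beta/c}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, on every network with $\mathcal C_{\max}\le c$, a set $S$ of at most $\beta k$ sensors with $f(S)\ge\alpha f(O)$, or equivalently*
$$\mathrm{MSE}(S)\le\alpha\,\mathrm{MSE}(O)+(1-\alpha)\mathrm{Tr}(\mathbf P).\tag{13}$$
*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves this in expectation.*

*Proof.* Apply Theorem 2 with $\eta$ so small that $\alpha(1-\eta)\ge1-e^{-\beta/c}+2\eta$. In the No case, every permitted output has $f(S)\le(1-e^{-\beta/c}+\eta)\mathrm{Tr}(\mathbf P)$. In the Yes case, the algorithm's expected value exceeds this threshold by at least $\eta\,\mathrm{Tr}(\mathbf P)$. Since $f\le\mathrm{Tr}(\mathbf P)$, its output exceeds the threshold with probability at least $\eta$. The value $f(S)$ is computable exactly in polynomial time, and we may take the threshold rational by increasing it by less than $\frac\eta2\mathrm{Tr}(\mathbf P)$. This distinguishes the two cases with one-sided error, and with no error if the algorithm is deterministic. ∎

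*Remark 1:* For $\beta=1$, inequality (13) in expectation is the MSE guarantee of [1], where $\alpha=1-e^{-1/c}-\epsilon/c$. Only the sampling term in that constant can be improved. The same limit applies to the semidefinite relaxation considered in [1], with any polynomial-time rounding.

*Remark 2:* A $K$-tame network satisfies the deterministic hypotheses of [1, Theorem 1] with $C=K^2$ and $\phi=1/(K+K^2)$. The hardness therefore does not require conditioning or signal-to-noise ratios that grow with $n$. However, $K$ depends on $c$ and $\eta$ and is very large. We make no claim about isotropic priors or i.i.d. measurement vectors.

### B. Tight Examples for the Greedy Schemes

With only two clusters, an ordered model can realize a prescribed function exactly. This allows us to treat each finite budget, and also $c=1$.

**Lemma 4.** *Let $\Phi$ be a function on $\{0,\dots,N_1\}\times\{0,\dots,N_2\}$ that is strictly increasing in each argument, with $\Phi(0,0)=0$. There is an ordered model with two clusters of sizes $N_1,N_2$ and dimension $N_1+N_2$ such that $V(0,0)-V(a,b)=\Phi(a,b)$ for all $a,b$.*

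*Proof.* See Appendix III. ∎

**Theorem 3.** *Let $c\ge1$, $k\ge2$, $n\ge2k$ and $\eta>0$, and put*
$$\rho_k(c)=1-\Big(1-\frac1{1+(k-1)c}\Big)^k .$$
*There is a network with $n$ sensors, state dimension $n$ and $\mathcal C_{\max}<c$ on which, for every sample size $s\ge1$, the randomized greedy output satisfies*
$$f(S)\le(\rho_k(c)+\eta)f(O)$$
*with probability at least $1-k^2/(n-k)$. The inequality holds with certainty if $s>k$, and in particular for the greedy algorithm.*

*Proof.* Let $\lambda=1/(1+(k-1)c)$. Choose $\lambda'\in(\lambda,1)$ and $\mu>0$ such that $1-(1-\lambda')^k+\mu<\rho_k(c)+\eta$. Let $\varphi(0)=0$ and $\varphi(a)=\lambda(1+(a-1)c)$ for $a\in[k]$, so that $\varphi(k)=1$. With $N_1=k$ and $N_2=n-k$, define the following variant of the classical tight example [4]:
$$\Phi(a,b)=1-(1-\varphi(a))(1-\lambda')^b+\mu(1-2^{-a-b}).$$
Its increments in the two arguments are
$$\begin{aligned}\Delta_1(a,b)&=(\varphi(a+1)-\varphi(a))(1-\lambda')^b+\mu2^{-a-b-1},\\\Delta_2(a,b)&=\lambda'(1-\varphi(a))(1-\lambda')^b+\mu2^{-a-b-1}.\end{aligned}$$
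The increments of $\varphi$ are $\lambda,c\lambda,\dots,c\lambda$, and the term $\mu2^{-a-b-1}$ is strictly decreasing. Therefore, wherever the quantities are defined:

1. $0<\Delta_j(a',b')<c\,\Delta_j(a,b)$ if $(a',b')\ge(a,b)$ and $(a',b')\ne(a,b)$;
2. $\Delta_2(0,b)>\Delta_1(0,b)$;
3. $\Phi(0,k)<(\rho_k(c)+\eta)\,\Phi(k,0)$, since $\Phi(k,0)\ge1$.

Apply Lemma 4. The resulting model is $K$-bounded for some $K$, so Lemma 1 gives a network whose gains are arbitrarily close to the increments of $\Phi$. Each value of $f$ is a sum of at most $n$ gains, so the values are arbitrarily close as well. For sufficiently fine accuracy, the finitely many strict inequalities above all hold for $f$.

By item 1, $\mathcal C_{\max}<c$. By item 2, as long as no sensor of cluster 1 has been selected, the algorithm chooses from cluster 2 unless its whole sample lies in cluster 1. At each step this exception has probability at most $k/(n-k)$, and it is impossible if $s>k$. If it never occurs, item 3 gives the claim. ∎

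**Corollary 3.1.** *For $c\ge1$ and $k\ge2$, the infimum of the greedy ratio $f(S)/f(O)$ over networks with $\mathcal C_{\max}\le c$ equals $\rho_k(c)$, which tends to $1-e^{-1/c}$ as $k\to\infty$.*

This follows from Proposition 1 and Theorem 3. In particular, $1-1/e$ is tight for greedy selection even among networks whose MSE reduction is submodular.

*Remark 3:* The sample size of [1] exceeds $k$ once $n>k^2/\log(1/\epsilon)$. For every $\epsilon$, Theorem 3 therefore gives networks on which every run of that algorithm has ratio at most $\rho_k(c)+\eta$. Repeating the algorithm and keeping the best run does not help.

## V. Conclusion

We showed that the MSE of scalar linear sensors can follow any smooth monotone loss closely enough to inherit its curvature. Consequently, $1-e^{-1/c}$ is the approximation threshold for MSE reduction at every fixed curvature bound $c>1$, unless $\mathrm P=\mathrm{NP}$. We also found the exact worst-case ratio of greedy selection for every $c\ge1$ and $k\ge2$.

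The hardness proof needs $c>1$ to absorb its approximation errors. It remains open whether some other polynomial-time algorithm beats $1-1/e$ when the MSE reduction is exactly submodular. It would also be useful to know how small the constant $K$ in Theorem 2 can be.

## Appendix I: Proof of Lemma 1

Implied constants depend only on $K$, and we take $\delta,\tau<1$. Suppose that $S$ contains the sensors $I\subseteq[N_j]$ of cluster $j$, where $|I|=\nu\ge1$. Let $\mathbf Z$ and $\mathbf Z'$ have entries $i^{l-1}$, with rows $i\in I$ and with columns $l\le\nu$ and $\nu<l\le N_j$, respectively. Let $\mathbf D$ and $\mathbf D'$ be diagonal with entries $\delta^{l-1}$ over the same two ranges. The Vandermonde matrix $\mathbf Z$ is invertible, and (1) gives
$$\delta^{N_j}\mathbf D^{-1}\mathbf Z^{-1}\mathbf y_{j,I}=\mathbf r_{j,\le\nu}+\mathbf D^{-1}\mathbf Z^{-1}\big(\mathbf Z'\mathbf D'\mathbf r_{j,>\nu}+\delta^{N_j}\mathbf v_{j,I}\big).$$
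Here $\|\mathbf D^{-1}\|=\delta^{1-\nu}$, $\|\mathbf D'\|\le\delta^\nu$ and $\delta^{N_j}\le\delta^\nu$. Only finitely many matrices $\mathbf Z,\mathbf Z'$ occur for a given $K$. The coefficient matrix of the last term is therefore $O(\delta)$.

Let $\mathbf r_{\boldsymbol\nu}$ collect the first $\nu_j$ readings of each cluster. Observing $S$ is equivalent to observing $\mathbf r_{\boldsymbol\nu}+\mathbf E\binom{\mathbf r}{\mathbf v}$, where $\mathbf E$ is block diagonal when its rows and columns are grouped by cluster. Hence $\mathbf E=O(\delta)$.

The joint covariance of $(\mathbf u,\mathbf r,\mathbf v)$ is $O(1)$. The error term thus changes both $\mathrm{Cov}(\mathbf r_{\boldsymbol\nu})$ and $\mathrm{Cov}(\mathbf u,\mathbf r_{\boldsymbol\nu})$ by $O(\delta)$. Since $\mathrm{Cov}(\mathbf r_{\boldsymbol\nu})\succeq\mathbf I/K$, the Gaussian conditioning formula gives, for small $\delta$,
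$$\mathrm{Cov}(\mathbf u\mid\mathbf y_S)=\mathrm{Cov}(\mathbf u\mid\mathbf r_{\boldsymbol\nu})+O(\delta).$$

Put $\mathbf X_S=\mathbf W^{1/2}\mathrm{Cov}(\mathbf u\mid\mathbf r_{\boldsymbol\nu})\mathbf W^{1/2}$, so that $\mathrm{Tr}(\mathbf X_S)=V(\boldsymbol\nu)$. As $(\mathbf W+\tau\mathbf I)^{1/2}=\mathbf W^{1/2}+O(\sqrt\tau)$, we can fix $\delta$ and $\tau$ so that $\|\mathbf F_S^{-1}-\mathbf X_S\|\le\eta/8$ for every $S$.

With these choices, the definition of $\mathbf x$ and (1) bound $\|\mathbf P\|$, $\|\mathbf P^{-1}\|$ and $\|\mathbf H\|$ in terms of $K$ and $\eta$. Small perturbations of $\mathbf P$ and $\mathbf H$ therefore change all $\mathbf F_S$ by a uniformly small amount. Since $\|\mathbf F_S^{-1}\|\le\|\mathbf P\|$, the same is true of the inverses. For perturbations below a constant depending only on $K$ and $\eta$, we retain
$$\|\mathbf F_S^{-1}-\mathbf X_S\|\le\eta/4\quad\text{for all }S .$$

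Taking traces proves the first part of (2). For the second, let $S'=S\cup\{(j,i)\}$. Conditioning on one more scalar changes a covariance by a matrix of rank at most one. Hence
$$(\mathbf F_S^{-1}-\mathbf F_{S'}^{-1})-(\mathbf X_S-\mathbf X_{S'})$$
has rank at most two and norm at most $\eta/2$. Its trace is at most $\eta$ in absolute value. ∎

## Appendix II: Proof of Lemma 2

We first approximate the values of $L$ by effective resistances, using the classical representation of monotone conditions by series–parallel circuits. See [16] for the electrical facts.

Fix $\zeta>0$. Choose an integer $q$ such that $L$ changes by at most $\zeta$ between points at $\ell_\infty$ distance at most $2/q$. Let $\Gamma=\{0,1/q,\dots,1\}^p$. For $b=1,\dots,\lfloor L(0)/\zeta\rfloor+1$, put $\Gamma_b=\{\mathbf a\in\Gamma:L(\mathbf a)<b\zeta\}$.

Create a terminal for each $b$ and join it to a ground node by an edge of conductance 1. For each $\mathbf a\in\Gamma_b$, also join it to ground by a new path of $p$ edges, whose $j$th edge has conductance $e^{\Lambda(q(z_j-a_j)+1)}$. Here $\Lambda>0$ will be large.

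Let $\mathbf J(\mathbf z)\succ0$ be the Laplacian with the ground row and column deleted. It has the form in Definition 3: each variable edge contributes to one $\mathbf B_j$ a column equal to its incidence vector times the square root of the derivative of its conductance. The diagonal entry of $\mathbf J(\mathbf z)^{-1}$ at terminal $b$ is its effective resistance to ground,
$$\varrho_b(\mathbf z)=\Big(1+\sum_{\mathbf a\in\Gamma_b}\Big(\sum_{j=1}^pe^{-\Lambda(q(z_j-a_j)+1)}\Big)^{-1}\Big)^{-1}\in(0,1].$$

If $L(\mathbf z)<(b-1)\zeta$, rounding $\mathbf z$ down to the grid gives a point of $\Gamma_b$. Its path shows that $\varrho_b(\mathbf z)\le pe^{-\Lambda}$.

If $L(\mathbf z)\ge(b+1)\zeta$, every $\mathbf a\in\Gamma_b$ has a coordinate with $z_j<a_j-2/q$. Otherwise the coordinatewise maximum $\mathbf z\vee\mathbf a$ would be within $2/q$ of $\mathbf z$, giving $L(\mathbf a)\ge L(\mathbf z\vee\mathbf a)\ge b\zeta$. Hence $\varrho_b(\mathbf z)\ge(1+|\Gamma|e^{-\Lambda})^{-1}$.

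For each $\mathbf z$, these cases cover all but at most two values of $b$. In both cases, $\varrho_b(\mathbf z)$ tends uniformly to the indicator of $b\zeta\le L(\mathbf z)$ as $\Lambda\to\infty$. These indicators sum to $\lfloor L(\mathbf z)/\zeta\rfloor$. Give the terminals weight $\zeta$ and all other nodes weight zero. For large $\Lambda$, the value $U_0=\zeta\sum_b\varrho_b$ satisfies $|U_0-L|\le4\zeta$.

We now obtain the derivatives by averaging. Let $\|g\|_{C^1}$ be the largest supremum norm among $g$ and its partial derivatives. For $\omega\in(0,1)$, define
$$(\mathcal Ag)(\mathbf z)=\int_{[0,1]^p}g\big((1-\omega)\mathbf z+\omega\boldsymbol\theta\big)\,d\boldsymbol\theta .$$
We have $\partial_j\mathcal Ag=(1-\omega)\mathcal A\partial_jg$. By uniform continuity, $\|\mathcal AL-L\|_{C^1}\to0$ as $\omega\to0$. Integrating over $\theta_j$ first also shows that $\|\mathcal Ag\|_{C^1}\le\frac2\omega\sup|g|$. Therefore
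$$\|\mathcal AU_0-L\|_{C^1}\le8\zeta/\omega+\|\mathcal AL-L\|_{C^1}.$$
Choose $\omega$ and then $\zeta$ to make this at most $\eta/2$.

Since $U_0$ and its partial derivatives are uniformly continuous, some finite Riemann sum $U$ for $\mathcal AU_0$ satisfies $\|U-\mathcal AU_0\|_{C^1}\le\eta/2$. Each function $\mathbf z\mapsto U_0((1-\omega)\mathbf z+\omega\boldsymbol\theta)$ is the value of a continuous model, with initial matrix $\mathbf J(\omega\boldsymbol\theta)$ and matrix functions $\sqrt{1-\omega}\,\mathbf B_j((1-\omega)t+\omega\theta_j)$. Scaling the weights and taking the direct sum gives a continuous model with value $U$. ∎

## Appendix III: Proof of Lemma 4

Let $m=N_1+N_2$. We construct a vector $\mathbf w\in\mathbb R^m$ and subspaces $E(a,b)$ of dimension $a+b$, increasing in both arguments, such that the projection of $\mathbf w$ onto $E(a,b)$ has squared length $\Phi(a,b)$.

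Follow the lattice path from $(0,0)$ to $(N_1,0)$ and then to $(N_1,N_2)$. To the point reached after $l$ steps, assign the span of $\mathbf e_1,\dots,\mathbf e_l$. Let $w_l$ be the square root of the increment of $\Phi$ at step $l$. The requirement then holds along this path.

Define the remaining subspaces in the order $b=0,\dots,N_2-1$ and, for each $b$, $a=N_1-1,\dots,0$. At each stage we already have
$$E(a,b)\subset E(a+1,b)\subset E(a+1,b+1).$$
Let $Y$ be the orthogonal complement of $E(a,b)$ in $E(a+1,b+1)$. This is a plane, and the projection of $\mathbf w$ onto it has squared length $\Phi(a+1,b+1)-\Phi(a,b)$.

The number $\Phi(a,b+1)-\Phi(a,b)$ lies strictly between zero and that squared length. Exactly two lines through the origin in $Y$ therefore carry a projection of $\mathbf w$ whose squared length is this number. Choose one that is not contained in $E(a+1,b)$, and let $E(a,b+1)$ be its sum with $E(a,b)$. This subspace meets the requirement, and
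$$E(a+1,b+1)=E(a+1,b)+E(a,b+1).$$
Induction on $a+b$ now gives $E(a,b)=E(a,0)+E(0,b)$.

Choose $\mathbf g_{1,a}\in E(a,0)\setminus E(a-1,0)$ and $\mathbf g_{2,b}\in E(0,b)\setminus E(0,b-1)$. The first $a$ vectors of the first list and the first $b$ of the second span $E(a,b)$. In particular, all $m$ vectors are linearly independent.

Take $\boldsymbol\Sigma=\mathbf I_m$ and $\mathbf W=\mathbf w\mathbf w^\top$. The conditional covariance at counts $(a,b)$ is the identity minus the projection onto $E(a,b)$. Hence $V(0,0)-V(a,b)=\Phi(a,b)$. An orthogonal change of coordinates makes $\mathbf W$ diagonal. ∎
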